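\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}
\newcommand{\df}{\overset{\Delta}{=}}

\begin{document}
\title{How often must pirates change channels?\\ Bias-based fingerprinting of parallel channels with a dwell time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary fingerprinting of $L$ TV channels is studied under the marking assumption when each of $k$ colluders has $r<L$ tuners and can retune only at common instants, $T$ segments apart. For fixed $L,r$ and $k\to\infty$ we determine the capacity of bias-based codes for every growth rate of $T$. It is asymptotic to $L/2k^2$ nats if and only if $T/k^2\to0$, and to $L^2/2rk^2$ if and only if $T/k^2\to\infty$. In between, the constant is given by an entropy minimisation on $\RR^L$. The tracer approaches it with arcsine biases and a simple decoder, and the coalition by steering the accusation scores of its own members. In this range every attack that is memoryless between retunings, including interleaving, concedes a strictly larger mutual information. For large $L$ the constant passes through every power of $L$ between $L$ and $L^2$.
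\end{abstract}

\section{Introduction}

\subsection{Fingerprinting of parallel channels}

A distributor who wants to trace leaks gives every user a differently watermarked copy of the content. A coalition of $k$ users can mix its copies, but by the marking assumption \cite{BS} it must output, in each segment, a symbol that one of its members received. Tardos \cite{Tardos} showed that codes of length proportional to $k^2$ resist such attacks. His codes are \emph{bias-based}: every segment has a secret bias, and the users' symbols are independent coin flips with that bias.

For one channel, the large-$k$ binary capacity is $1/2k^2$ nats per segment \cite{AT,HM}. Huang and Moulin \cite{HM} identified the arcsine bias distribution and the interleaving attack, which copies the symbol of a random colluder, as asymptotically optimal against each other. Oosterwijk, \v{S}kori\'c and Doumen \cite{OSD} and Laarhoven \cite{Laar} reached this rate with \emph{simple} decoders, which score each user separately.

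Joudeh and \v{S}kori\'c \cite{JS} introduced the game with $L$ parallel TV channels, in which a colluder receives only one channel per segment. They found the asymptotic value $L^2/2k^2$ for a payoff that treats the symbol tallies received on each channel as the channel input. The tracer, however, is not told who watched which channel. They conjectured that this ignorance costs nothing asymptotically, so that $L^2/2k^2$ is also the capacity.

In their model the coalition may redistribute itself after every segment. But changing channels takes time, and a broadcaster could tie a tuner to a channel for a whole key period. The longer the pirates stay put, the more their output says about where they are. We ask how often they must move to keep their positions hidden, and what the capacity is when they move less often. We know of no earlier work on this question.

\subsection{Contributions and outline}

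Each colluder has $r<L$ tuners, which can be reset once every $T$ segments. The case $r>1$ was left open in \cite{JS}, where $r$ is called $\tilde L$. A channel is watched by $\bar c=rk/L$ colluders on average, and the relevant parameter turns out to be $s=\lim\sqrt T/\bar c$. Our results concern binary bias-based codes, with $L,r$ fixed and $k\to\infty$.

\begin{itemize}
\item For $0<s<\infty$ the capacity is asymptotic to $\Lambda(s)/2k^2$ (Theorem~\ref{th:main}). With one tuner,
\[
\Lambda(s)=\frac{2L^2}{s^2}\,\inf_\rho\ \Ent\Big(\frac{\rho(G_1)+\dots+\rho(G_L)}{L}\Big),
\]
where the $G_l$ are independent standard Gaussians, $\Ent(F)=\E[F\ln F]$, and $\rho\ge0$ satisfies $\E\rho(G_1)=1$ and $\E[G_1\rho(G_1)]=s$. For general $r$ the constant is $L$ at $s=0$, is $L^2/r$ at $s=\infty$, and lies strictly between these values otherwise. So for $r=1$ the value conjectured in \cite{JS} is the bias-based capacity exactly when $T/k^2\to\infty$. At $T=1$ it is too large by a factor $L$.

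\item The attack that approaches $\Lambda(s)$ has memory: the pirates track their own scores and adjust their contributions accordingly. Memory is necessary. For $0<s<\infty$ and arcsine biases, attacks that are memoryless between retunings concede a strictly larger constant in the mutual information (Theorem~\ref{th:mem}).

\item If $s^2=2\alpha\ln L$ and $L\to\infty$ after $k\to\infty$, then $\Lambda(s)=L^{1+\min(\alpha,1)+o(1)}$. For $\alpha\le1/3$, interleaving in equal groups leaks at least $L^{\alpha-o(1)}$ times more information than necessary (Theorem~\ref{th:large}).
\end{itemize}

Several tools are borrowed. Our per-symbol score is a regularised form of the score of \cite{OSD}, and its analysis uses integration by parts in the manner of \cite{Tardos}. The angular parametrisation of attacks is from \cite{HM}. The pirates steer with F\"ollmer's drift \cite{Fol}; Lehec \cite{Lehec} explains its martingale property and its relation to entropy. Second-moment bounds for a signal in a hidden slot, like \eqref{chi} below, are used in covert communication \cite{WAB}.

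Section~\ref{sec:model} sets up the model and the limiting Gaussian problem. Section~\ref{sec:main} proves the capacity formula. Section~\ref{sec:alt} treats memoryless attacks and large $L$, and Section~\ref{sec:disc} lists what remains open.

\subsection{Notation}

There are $m$ users, and the coalition $\cK$ has known size $k$. We fix $1\le r<L$ and write $\mathcal A$ for the family of $r$-subsets of $\{1,\dots,L\}$, with $M\df\binom Lr$ and $\bar c\df rk/L$. For $x\in\RR^L$ we put $x_A\df(x_l)_{l\in A}$. Information is measured in nats. We write $\sigma(w)\df\sqrt{w(1-w)}$, so the arcsine density is $1/(\pi\sigma(w))$. A standard Gaussian vector is denoted by $G$ and its law by $\gamma$, in the dimension required. For a density $\rho$ with respect to $\gamma$ we put $\Ent\rho\df\E[\rho(G)\ln\rho(G)]$. \emph{Symmetric} means invariant under permutations. We often use the Donsker--Varadhan inequality for relative entropy,
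\begin{equation}\label{DV}
D(P\|Q)\ge\int\phi\,dP-\ln\int e^\phi\,dQ ,
\end{equation}
which becomes an equality on taking the supremum over bounded Lipschitz $\phi$.

\section{Channel Model}\label{sec:model}

\subsection{Channel law}

Each channel has $n=NT$ segments, grouped into $N$ \emph{epochs} of length $T$. The tracer draws a bias array $W\in[0,1]^{L\times n}$ from any distribution. Given $W$, the symbols $X^l_{j,t}$ of user $j$ on channel $l$ in segment $t$ are independent Bernoulli$(W^l_t)$ variables. The biases and the code are secret. By \emph{arcsine biases} we mean that the $W^l_t$ are i.i.d.\ with the arcsine density.

Before each epoch the coalition chooses an assignment $\hat S$, which gives colluder $j$ a set $A_j\in\mathcal A$. Every group $S^l\df\{j\in\cK:l\in A_j\}$ must be non-empty. During the epoch the coalition receives $X^l_{j,t}$ for $j\in S^l$ only, and its output must satisfy
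\[
Y^l_t\in\{X^l_{j,t}:j\in S^l\}.
\]
Leaving a tuner idle is the same as ignoring it. The assignment may depend on private randomness and on earlier epochs. The outputs may depend on the coalition's whole \emph{view} $\cV$, which consists of its private randomness and everything it receives in all $N$ epochs.

A rate $R_0$ is achievable if, for $m=\lceil e^{nR_0}\rceil$, there are bias distributions and (possibly randomised) decoders with the following property. The decoder names one user, and this user is a colluder with probability tending to 1 as $N\to\infty$, uniformly over coalitions of size $k$ and over attacks. The \emph{bias-based capacity} $C_k(T)$ is the supremum of the achievable rates.

\subsection{Payoff functional}

For a single epoch, a bias distribution and an attack, the payoff is
\begin{equation}\label{payoff}
R\df\frac1{kT}\,I(Y;X_\cK|W),
\end{equation}
where $X_\cK$ contains all symbols of the colluders, received or not. For $T=r=1$ this is the functional $R_{k,L}$ of \cite{JS}.

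\begin{lemma}\label{lem:single}
Give each user $j$ a statistic $U_j$, computed from $(X_j,Y,W)$ by a common randomised rule. Let $P_k$ be its law for a uniformly chosen colluder and $P_k^0$ its law for an innocent user. Then $TR\ge D(P_k\|P_k^0)$.
\end{lemma}
\begin{proof}
The codewords are independent given $W$, so $I(Y;X_\cK|W)\ge\sum_{j\in\cK}I(Y;X_j|W)$. The $j$-th term is the relative entropy between the law of $(X_j,Y,W)$ and the corresponding law for an innocent user. Apply data processing and convexity.
\end{proof}

\begin{lemma}\label{lem:conv}
Suppose that a one-epoch attack is symmetric in the colluders and that $I(Y;X_\cK|W=w)\le kI_0$ for all $w$. Then $TC_k(T)\le I_0$.
\end{lemma}
\begin{proof}
We use a standard device for planted problems, which compares the truth with a posterior sample. Let $m\ge e^{N(I_0+4\delta)}$ with $\delta>0$, let $\cK$ be uniformly random, and repeat the attack independently in each epoch. Condition on $W$; all estimates are uniform in it. Given the code and $Y$, the posterior probability of a $k$-set $\cJ$ is proportional to $\ell(\cJ)\df P(Y|X_\cJ)/P(Y)$. The average $\bar\ell$ over all $\cJ$ equals $P(Y|\text{code})/P(Y)$, so $\PP(\bar\ell<e^{-N\delta})\le e^{-N\delta}$.

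Let $\cJ_0\subseteq\cK$ have size $i\ge1$. If $\cJ\cap\cK=\cJ_0$, then
\[
\E[\ell(\cJ)\,|\,\cK,X_\cK,Y]=P(Y|X_{\cJ_0})/P(Y).
\]
The logarithm of the right side is a sum of $N$ independent terms. Their variances are bounded, because an epoch has finitely many outputs. Their means are at most $iI_0$, because, numbering the colluders $1,\dots,k$, independence and symmetry make $I(X_i;Y|X_1,\dots,X_{i-1})$ non-decreasing in $i$. So with probability tending to 1 the right side is at most $e^{N(iI_0+\delta)}$ for every $\cJ_0$.

The sets with $\cJ\cap\cK=\cJ_0$ form a fraction at most $(k/m)^i$ of all $k$-sets. By Markov's inequality, the sets that meet $\cK$ contribute at most $e^{-2N\delta}$ to $\bar\ell$, with probability tending to 1. Hence a posterior sample $\cK'$ meets $\cK$ with probability tending to 0. If $\pi_j$ is the posterior probability that $j\in\cK$, any decoder succeeds with probability at most $\E\max_j\pi_j$, and $(\E\max_j\pi_j)^2\le\E\max_j\pi_j^2\le\PP(\cK\cap\cK'\ne\emptyset)$.
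\end{proof}

\subsection{Gaussian payoff}

A \emph{profile} is a symmetric probability density $\rho$ on $(\RR^r,\gamma)$ with finite first moment. Its \emph{mean} is $\E[G_1\rho(G)]$. Define
\begin{equation}\label{defE}
\bar\rho(x)\df\frac1M\sum_{A\in\mathcal A}\rho(x_A),\qquad
\cE(s)\df\inf_{\rho\text{ of mean }s}\Ent\bar\rho,\qquad
\Lambda(s)\df\frac{2L^2}{r^2s^2}\,\cE(s).
\end{equation}
The density $\bar\rho$ will describe the $L$ scores of a colluder in one epoch. On the $r$ hidden channels that he watched, the coalition can shape their law but cannot push their mean below $s$. On the other channels he looks innocent. Interleaving corresponds to the profile $\rho^{\rm int}_s(x)\df\exp(s\sum_lx_l-rs^2/2)$.

If $\rho=\rho_1^{\otimes r}$ and $\E\rho_1(G_1)^2=1+v$, then for independent uniform $A,A'\in\mathcal A$ Jensen's inequality gives
\begin{equation}\label{chi}
\Ent\bar\rho\le\ln\E\bar\rho(G)^2=\ln\E(1+v)^{|A\cap A'|}\le r\ln(1+rv/L).
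\end{equation}
For the last step, expand over the subsets of $A$ and note that a given $i$-set lies in $A'$ with probability at most $(r/L)^i$.

\begin{lemma}\label{lem:E}
$\cE$ is finite and convex on $\RR$ and non-decreasing on $[0,\infty)$, and $\cE(s)\ge rs^2/2-\ln M$. For $s>0$ we have $L<\Lambda(s)<L^2/r$. Moreover $\Lambda(s)\to L$ as $s\to0$, and $\Lambda(s)\to L^2/r$ as $s\to\infty$.
\end{lemma}
\begin{proof}
Convexity is inherited from $\Ent$, and monotonicity follows from $\cE\ge0=\cE(0)$. For $s\neq0$, strict convexity gives $\cE(s)\le\Ent\bar\rho^{\rm int}_s<\Ent\rho^{\rm int}_s=rs^2/2$. From $\bar\rho(x)\ge\rho(x_A)/M$, and \eqref{DV} with a linear function, we get $\Ent\bar\rho\ge\Ent\rho-\ln M\ge rs^2/2-\ln M$. This gives the limit at infinity.

Let $\gamma'$ be $\gamma$ shifted by $rs/L$ in every coordinate. Then $\Ent\bar\rho=r^2s^2/2L+D(\bar\rho\gamma\|\gamma')$. Since $r<L$, the function $\prod_l\operatorname{sign}x_l$ has mean zero under $\bar\rho\gamma$, whereas for $s>0$ it has positive mean under $\gamma'$. By Pinsker's inequality the last term is bounded away from zero, uniformly in $\rho$. Hence $\Lambda(s)>L$.

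Finally let $s\to0$. By \eqref{chi} with $v=e^{s^2}-1$ we have $\E(\bar\rho^{\rm int}_s-1)^2\le r^2s^2/L+O(s^4)$, and also $\E|\bar\rho^{\rm int}_s-1|^3=O(s^3)$. The inequality $y\ln y\le(y-1)+\frac12(y-1)^2+|y-1|^3$ gives $\cE(s)\le r^2s^2/2L+O(s^3)$.
\end{proof}

The next two lemmas supply near-optimal solutions for the tracer and for the coalition.

\begin{lemma}\label{lem:dual}
For $s,\delta>0$ there are $\lambda\ge0$ and a Lipschitz function $\phi$ on $\RR^L$ with $\E e^{\phi(G)}=1$ and
\begin{equation}\label{cert}
\E[\phi(G)\,|\,G_A=x]\ \ge\ \cE(s)-\delta+\lambda\Big(\sum_{l}x_l-rs\Big)\qquad\text{for all }A\in\mathcal A,\ x\in\RR^r .
\end{equation}
\end{lemma}
\begin{proof}
Let $r\lambda\ge0$ be a subgradient of $\cE$ at $s$. Let $\nu$ range over the symmetric laws on $\RR^r$ with finite first moment. Write $\bar\nu$ for the law that puts $\nu$ on a uniform set $A$ and independent standard Gaussians elsewhere. Let $\phi$ range over the symmetric Lipschitz functions for which $\phi(x)-(\lambda+1)|x|_1$ is bounded below, and put
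\[
F(\nu,\phi)\df\int\phi\,d\bar\nu-\ln\E e^{\phi(G)}-\lambda\int\Big(\sum_lx_l-rs\Big)d\nu .
\]
This is affine in $\nu$ and concave in $\phi$. For fixed $\phi$ it is the $\nu$-integral of a continuous function that exceeds $|x|_1-\text{const}$, so its sublevel sets are weakly compact.

Take $\phi=\phi_0+(\lambda+1)(|x|_1-K)_+$ with $\phi_0$ bounded, symmetric and Lipschitz, and let $K\to\infty$. Symmetric functions suffice in \eqref{DV} when both laws are symmetric. Therefore
\[
\sup_\phi F(\nu,\phi)\ge D(\bar\nu\|\gamma)-\lambda\int\Big(\sum_lx_l-rs\Big)d\nu\ge\cE(s),
\]
by the choice of $\lambda$. The compact sets $\{\nu:F(\nu,\phi)\le\cE(s)-\delta\}$ thus have empty intersection, and so do finitely many of them, say those of $\phi_1,\dots,\phi_i$. Separate the convex set of vectors $(F(\nu,\phi_1),\dots,F(\nu,\phi_i))$ from $(-\infty,\cE(s)-\delta]^i$. By concavity we obtain a convex combination $\phi$ with $F(\nu,\phi)\ge\cE(s)-\delta$ for all $\nu$. Normalise $\phi$ by adding a constant, and take for $\nu$ the symmetrised point mass at $x$.
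\end{proof}

Call a profile \emph{regular} if it is a positive constant plus a non-negative smooth function of compact support.

\begin{lemma}\label{lem:reg}
The infimum in \eqref{defE} may be restricted to regular profiles.
\end{lemma}
\begin{proof}
Let $\rho$ have mean $s$ and $\Ent\bar\rho<\infty$. Replace it by $\min(\rho,K)1_{|x|\le K}$, convolve with a narrow radial mollifier, add a small constant, and normalise. By dominated convergence at each step, the mean and $\Ent\bar\rho$ change arbitrarily little. Applied to $\rho^{\rm int}_{s\pm2}$, this construction gives fixed regular profiles with means above $s+1$ and below $s-1$. Mixing in one of them with a small weight restores the mean $s$. By convexity the cost in entropy is arbitrarily small.
\end{proof}

\section{Asymptotic Theorem}\label{sec:main}

Unless stated otherwise we assume from here on that
\begin{equation}\label{regime}
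k\to\infty,\qquad \sqrt T/\bar c\to s\in(0,\infty).
\end{equation}

\subsection{The tracer's strategy}

The tracer uses arcsine biases. Fix a small $\eps>0$. Suppressing the indices $l,t$ and writing $\sigma=\sigma(W)$, put
\[
\xi_j\df\frac{X_j-W}{\sigma},\qquad a\df\frac{Y-W}{\sigma+\eps},\qquad \tilde a\df a\,1[\sigma\ge k^{-3/4}],\qquad \omega\df1-\frac{\eps^2}{(\sigma+\eps)^2}.
\]
Then $|a|\le1/\eps$, and $\bar\omega\df\E\omega$ tends to 1 as $\eps\to0$. The score of user $j$ on channel $l$ in a given epoch is
\begin{equation}\label{score}
U^l_j\df\frac1{\sqrt{V^l}}\Big(\sum_t\xi^l_{j,t}\,\tilde a^l_t+\sqrt{\eps T}\,\zeta^l_j\Big),\qquad V^l\df\eps T+\sum_t(\tilde a^l_t)^2 .
\end{equation}
The sums run over the epoch, and the $\zeta^l_j$ are independent standard Gaussians drawn by the decoder.

Once the private randomness is fixed, prescribing the view $\cV$ amounts to prescribing certain entries of the code. Given $\cV$, therefore, $Y$ is fixed and different positions $(l,t)$ remain independent. A bias for which $z$ ones were received among $c$ symbols has the law Beta$(z+\frac12,c-z+\frac12)$. Given also $W$, the symbols that were not received keep their original law.

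\begin{lemma}\label{lem:id}
Let $\Xi\df\sum_{j\in S^l}\xi_j$. For every attack and at every position,
\[
\E[\,2\Xi a-a^2-\omega\,|\,\cV\,]=0,\qquad \E[\,\Xi^2\,|\,\cV\,]\le2k .
\]
\end{lemma}
\begin{proof}
The conditional density of $W$ is proportional to $\ell/\sigma$, where $\ell(w)=w^z(1-w)^{c-z}$, and $\ell'=\ell\,\Xi/\sigma$. By the marking assumption $\ell a$ vanishes at $w=0$ and $w=1$. Integration by parts gives $\E[\Xi a|\cV]=-\E[\sigma a'|\cV]$. Since $(Y-w)(1-2w)=(Y-w)^2-\sigma^2$ for $Y\in\{0,1\}$,
\[
-2\sigma a'=\frac{2\sigma}{\sigma+\eps}+\frac{(Y-w)(1-2w)}{(\sigma+\eps)^2}=a^2+\omega .
\]
Next, $\Xi^2=z^2/W+(c-z)^2/(1-W)-c^2$. For $z\ge1$ the first term has mean $cz^2/(z-\frac12)\le c(z+1)$, and for $z=0$ it vanishes. With the same bound for the second term, the total is at most $2c$.
\end{proof}

\begin{lemma}\label{lem:scores}
The following hold uniformly over attacks, epochs and values of the conditioning variables.
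\begin{itemize}
\item[(a)] Given $(\cV,W)$, the scores $U^l_j$ are independent. Those with $j\notin S^l$, including the scores of innocent users, are centred, have bounded exponential moments of each order, and converge to $N(0,1)$ in 1-Wasserstein distance.
\item[(b)] There is a function $\Gamma\ge0$ of the epoch's $(W,X_\cK)$, not depending on the attack, which has finite variance and mean $O(\sqrt k)$, such that
\[
\E\Big[\sum_l\sum_{j\in S^l}U^l_j+\Gamma\,\Big|\,\cV\Big]\ge L\sqrt{(\bar\omega-\eps)T}-O(\sqrt k).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) Given $(\cV,W)$, different scores depend on disjoint sets of independent variables. For $j\notin S^l$ the score is a sum of independent centred terms with total variance 1. One term is Gaussian and the others are bounded by $\eps^{-3/2}k^{3/4}T^{-1/2}=O(k^{-1/4})$. The claims follow from Bernstein's bound on the moment generating function and Lindeberg's theorem.

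(b) Fix $l$ and put
\begin{align*}
H&\df\tfrac12\sum_t(2\Xi_ta_t-a_t^2-\omega_t)+\sqrt{\eps T}\sum_{j\in S^l}\zeta_j,\\
\Gamma^l&\df\Big|\sum_t(\omega_t-\bar\omega)\Big|+\frac1\eps\sum_t\sum_{j\in\cK}|\xi_{j,t}|\,1[\sigma_t<k^{-3/4}].
\end{align*}
The numerators in \eqref{score}, summed over $S^l$, are at least $\frac12\big(V^l+(\bar\omega-\eps)T\big)-|H|-\Gamma^l$. The inequality of arithmetic and geometric means and $V^l\ge\eps T$ give
\[
\sum_{j\in S^l}U^l_j\ge\sqrt{(\bar\omega-\eps)T}-\frac{|H|+\Gamma^l}{\sqrt{\eps T}} .
\]
By Lemma~\ref{lem:id}, $\E[H^2|\cV]=O(kT)$. Since $\E[|\xi_j|\,|\,W]=2\sigma$, we have
\begin{equation}\label{trunc}
\E\big[|\xi_j|\,1[\sigma<k^{-3/4}]\big]=O(k^{-3/2}),
\end{equation}
and so $\E\Gamma^l=O(T/\sqrt k)$. Take $\Gamma=\sum_l\Gamma^l/\sqrt{\eps T}$. Its variance is finite because $\E\xi_j^2=1$.
\end{proof}

\begin{lemma}\label{lem:ach}
Under \eqref{regime}, $\liminf TC_k(T)\ge\cE(s)$. With arcsine biases, also $TR\ge\cE(s)-o(1)$ uniformly over attacks.
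\end{lemma}
\begin{proof}
Fix $\delta>0$, take $\phi,\lambda$ from Lemma~\ref{lem:dual}, and choose $\eps$ so that $\lambda rs(1-\sqrt{\bar\omega-\eps})<\delta$. The decoder adds $\phi(U_j)$ over the epochs, where $U_j=(U_j^1,\dots,U_j^L)$, and names a user with the largest total.

For a colluder $j$, Lemma~\ref{lem:scores}(a) lets us replace the coordinates of $U_j$ outside $A_j$ by independent standard Gaussians, changing $\E[\phi(U_j)|\cV]$ by $o(1)$. Then \eqref{cert} applies. Sum over $j$, and use Lemma~\ref{lem:scores}(b) with $L\sqrt T=(1+o(1))krs$. For large $k$ this gives
\begin{equation}\label{guilty}
\E\Big[\sum_{j\in\cK}\phi(U_j)+\lambda\Gamma\,\Big|\,\cV\Big]\ge k(\cE(s)-3\delta),\qquad\lambda\E\Gamma\le k\delta .
\end{equation}
For an innocent user, Lemma~\ref{lem:scores}(a) gives $\E[e^{\phi(U_j)}|\cV,W]\le e^\delta$. Now Lemma~\ref{lem:single} and \eqref{DV} yield $TR\ge\cE(s)-5\delta$.

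Fix a large $k$ and let $N\to\infty$. The variables inside the brackets in \eqref{guilty}, one for each epoch, are independent given $\cV$. Their second moments are bounded uniformly in the attack and the epoch. The $\Gamma$'s are i.i.d. By Chebyshev's inequality, some colluder has total at least $N(\cE(s)-5\delta)$ with probability tending to 1. By Markov's inequality, a given innocent user reaches this level with probability at most $e^{-N(\cE(s)-6\delta)}$. A union bound gives $TC_k(T)\ge\cE(s)-6\delta$.
\end{proof}

A linear decoder, in the spirit of \cite{OSD,Laar}, covers short epochs.

\begin{lemma}\label{lem:lin}
For every sequence $T=T(k)$, $\liminf2k^2C_k(T)\ge L$.
\end{lemma}
\begin{proof}
The number $\eps_k\df k^{-1/4}/\eps$ bounds $|\xi_j\tilde a/k|$. At each position give user $j$ the score $\xi_j\tilde a/k-(1+\eps_k)\tilde a^2/2k^2$. Since $e^y\le1+y+(1+|y|)y^2/2$ for $|y|\le1$, the exponential of an innocent user's total has mean at most 1 when $k$ is large. The scores of the colluders at one position add up to at least $1/k$ times
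\[
\Big(\sum_{j\in\cK}\xi_ja-\frac{a^2+\omega}2\Big)+\Big(\frac\omega2-\frac{\eps_k}{2\eps^2}-\frac1\eps\sum_{j\in\cK}|\xi_j|\,1[\sigma<k^{-3/4}]\Big).
\]
Given $\cV$, the first brackets are independent, and they are centred by Lemma~\ref{lem:id}. The second brackets are i.i.d., with mean $\bar\omega/2-o(1)$ by \eqref{trunc}. As in the previous proof, some colluder collects at least $nL(\bar\omega-o(1))/2k^2$ with probability tending to 1, and a union bound gives $2k^2C_k(T)\ge L\bar\omega-o(1)$. Let $\eps\to0$.
\end{proof}

\subsection{The coalition's strategy}

The pirates choose the assignment uniformly among the \emph{balanced} ones, in which every $A\in\mathcal A$ is used $\lfloor k/M\rfloor$ or $\lceil k/M\rceil$ times. Then $|S^l|=\bar c+O(1)$, and the assignment has entropy $H(\hat S)=k\ln M-O(\ln k)$.

To obtain bounds that are uniform in the biases, we modify interleaving near the unanimous tallies. Fix $\eps\in(0,1)$ and a smooth function $\kappa:[0,1]\to[0,1]$ that vanishes near both endpoints and has arcsine mean $1-\eps$. Put
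\[
g(w)\df\sin^2\int_0^w\frac{\kappa(y)+\eps}{2\sigma(y)}\,dy,\qquad \tau\df\sqrt{g(1-g)} .
\]
Near 0 we have $g(w)=\sin^2(\eps\arcsin\sqrt w)$, and similarly near 1. So $g$ is smooth and strictly increasing on $[0,1]$, with
\begin{equation}\label{g}
g(0)=0,\qquad g(1)=1,\qquad g'(0)=g'(1)=\eps^2,\qquad g'\sigma/\tau=\kappa+\eps .
\end{equation}

Next fix a regular profile $\rho$ of mean $s$. For $u\in[0,1]^L$ and $x\in\RR^L$ define
\[
\rho_A(u,x)\df\E\rho\big((x_l+\sqrt{1-u_l}\,G_l)_{l\in A}\big),\qquad b^l_A\df\partial_{x_l}\ln\rho_A,\qquad \cD^l_A\df\partial_{u_l}+b^l_A\partial_{x_l}+\tfrac12\partial_{x_l}^2 .
\]
The vector $b_A$ is F\"ollmer's drift, with a separate clock for each channel. The function $\rho_A$ is bounded away from zero and has bounded derivatives of all orders. It solves the backward heat equations $(\partial_{u_l}+\frac12\partial_{x_l}^2)F=0$, $l=1,\dots,L$. Differentiation shows that for every solution $F$ of these equations
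\begin{equation}\label{pde}
\cD^l_A(F/\rho_A)=0,\qquad \cD^l_Ab^{l'}_A=0,\qquad \cD^l_A\ln\rho_A=\tfrac12(b^l_A)^2 .
\end{equation}
Also $\rho_A(0,0)=1$, and Gaussian integration by parts gives $b^l_A(0,0)=s$ for $l\in A$.

\paragraph{The steering attack.} The coalition keeps a clock $u_l$ for each channel, and a running score $x^l_j$ for each $j\in S^l$. All of them start the epoch at zero. In each segment it computes the weights $b^l_j\df b^l_{A_j}(u,x_j)$, and then does the following independently on each channel $l$. Let $p$ be the fraction of ones received by $S^l$, and put
\[
B\df\frac1{\sqrt T}\sum_{j\in S^l}b^l_j(X_j-p),\qquad\theta_0\df g(p)+\frac{\kappa\tau}{\sigma}(p)\,B .
\]
The output is $Y=1$ with probability $\theta$, where $\theta$ is $\theta_0$ clipped to $[0,1]$. The state is then incremented by
\[
\Delta u_l=\frac{\kappa(p)^2}T,\qquad\Delta x^l_j=\frac{h_j(p)}{\sqrt T}+s\,\Delta u_l,\qquad\text{where } h_j(y)\df\frac{\kappa}{\sigma\tau}(y)\,(X_j-y)(Y-g(y)).
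\]
Ratios with a factor $\kappa$ are read as zero where $\kappa$ vanishes. The attack obeys the marking assumption, is symmetric in the colluders, and does not use the biases.

\medskip
For the analysis, fix an arbitrary bias array $w$ and the assignment. Let $x^{*l}_j$ be the running sum of the terms $h_j(w^l_t)/\sqrt T$, for all $j\in\cK$ and all $l$. This score can be computed without knowing the assignment. For $l\notin A_j$ put $x^l_j\df x^{*l}_j$; these coordinates do not affect the attack, and $b^l_j=0$ for them. Let $\bar b^l$ be the average of $b^l_j$ over $S^l$, and let $\psi\df(\sum_l(\bar b^l-s)^2)^{1/2}$. Error terms may depend on $\rho,\eps,\kappa$, but are uniform in $w$, the assignment, $j$, $t$ and the past.

\begin{lemma}\label{lem:step}
Let $\E_t$ denote expectation given all segments before $t$, and let $\kappa_l\df\kappa(w^l_t)$. Then $|\Delta x^l_j|=O(T^{-1/2})$, and
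\begin{align}
T\,\E_t\Delta u_l&=\kappa_l^2+o(1),\label{m0}\\
T\,\E_t\Delta x^l_j&=\kappa_l^2\,(b^l_j-\bar b^l+s)\,1[j\in S^l]+o(1),\label{m1}\\
T\,\E_t[\Delta x^l_i\Delta x^{l'}_j]&=\kappa_l^2\,1[i=j,\ l=l']+o(1),\label{m2}\\
T\,\big|\E_t[\Delta x^{*l}_j-\Delta x^l_j]\big|&\le\eps s+o(1),\qquad T\,\E_t(\Delta x^{*l}_j-\Delta x^l_j)^2=o(1).\label{m3}
\end{align}
The binary relative entropy between $\theta$ and $g(w^l_t)$ satisfies
\begin{equation}\label{m4}
\E_tD(\theta\|g(w^l_t))\le\frac{\kappa_l^2}{2\bar c}+\frac{\kappa_l^2}{2T}\sum_{j\in S^l}(b^l_j-\bar b^l)^2+\frac{16\eps+o(1)}{\bar c}.
\end{equation}
\end{lemma}
\begin{proof}
Drop the indices $l,t$ and write $c=|S^l|$, $d=p-w$ and $\beta_j=b_j-\bar b$. Then $B=T^{-1/2}\sum_j\beta_j(X_j-w)$. Both $d$ and $B$ are sums of $c$ independent centred terms of size $O(1/k)$, so their $i$-th absolute moments are $O(k^{-i/2})$. They are uncorrelated, since $\sum_j\beta_j=0$. As $\kappa^2$ is Lipschitz, \eqref{m0} follows. On the support of $\kappa$ the function $g$ stays away from 0 and 1, so clipping occurs only when $|B|$ exceeds a positive constant. Hence $\theta-\theta_0=O(\min(B^2,B^4))$, which has mean $O(k^{-2})$.

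\emph{Proof of \eqref{m1} and \eqref{m2}.} For $i,j\in S^l$, exchangeability shows that $\E_t[(X_i-p)(X_j-p)|p]$ equals $\sigma(p)^2$ if $i=j$ and $-\sigma(p)^2/(c-1)$ otherwise. Therefore
\[
\E_th_j(p)=\E_t\Big[\frac{\kappa^2}{\sigma^2}(p)(X_j-p)B\Big]+O(k^{-2})=\frac c{c-1}\,\frac{\beta_j}{\sqrt T}\,\E_t\kappa(p)^2+O(k^{-2}),
\]
which gives \eqref{m1}. Given the symbols, $(Y-g(p))^2$ has mean $\tau(p)^2+O(|B|)$, so the same covariances give \eqref{m2} within $S^l$. If $j\notin S^l$, then $X_j$ is independent of $Y$ and of the other symbols. So $h_j(w)$ is centred, is uncorrelated with the other increments, and has second moment $\kappa(w)^2+O(\E_t|\theta-g(w)|)=\kappa(w)^2+o(1)$. Increments on different channels are conditionally independent and have means $O(1/T)$.

\emph{Proof of \eqref{m3}.} Only $j\in S^l$ matters. The second claim holds because $h_j(p)-h_j(w)=O(|d|)$. For the first, changing $X_j$ from 0 to 1 changes $p$ by $1/c$ and $B$ by $\beta_j/\sqrt T$. With all functions evaluated at $w$, \eqref{g} gives
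\[
\E_th_j(w)=\frac{\kappa\sigma}\tau\,\E_t\big[\theta_0|_{X_j=1}-\theta_0|_{X_j=0}\big]+O(k^{-2})=\frac{\kappa(\kappa+\eps)}c+\frac{\kappa^2\beta_j}{\sqrt T}+O(k^{-3/2}).
\]
Multiply by $\sqrt T$ and subtract \eqref{m1}. The difference is $\eps s\kappa+o(1)$.

\emph{Proof of \eqref{m4}.} Choose $\eta>0$ so small that on $[0,2\eta]$ we have $\kappa=0$, $g\le\frac12$ and $\eps^2/2\le g'\le2\eps^2$, and that the mirrored conditions hold near 1. For $w\in[\eta,1-\eta]$,
\begin{gather*}
D(\theta\|g(w))=\frac{(\theta-g(w))^2}{2\tau(w)^2}+O(|\theta-g(w)|^3),\\
\theta-g(w)=g'(w)d+\frac{\kappa\tau}\sigma(w)B+O(d^2+B^2).
\end{gather*}
So the mean is $(\kappa+\eps)^2/2c+\kappa^2\sum_j\beta_j^2/2T+O(k^{-3/2})$, which obeys \eqref{m4}. For $0<w<\eta$ use $D(\theta\|g(w))\le(\theta-g(w))^2/\tau(w)^2$ and $\tau(w)^2\ge\eps^2w/4$. If $p\le2\eta$, then $|\theta-g(w)|\le2\eps^2|d|$. The event $p>2\eta$ has probability at most $\E d^4/\eta^4=O(w/k^2)$. So the mean is at most $16\eps^2/c+O(k^{-2})$. For $w=0$ it is zero, and the other endpoint is symmetric.
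\end{proof}

\begin{lemma}\label{lem:limit}
Consider a sequence of bias arrays with $T^{-1}\sum_t\kappa(w^l_t)^2\to v_l$ for each $l$. Then $\max_t\E\psi_t^2\to0$, and the final scores of a colluder $j$ with $A_j=A$ have the following properties.
\begin{itemize}
\item[(a)] $\E\ln\rho_A(v,x_j)=\frac1{2T}\sum_{l,t}\kappa(w^l_t)^2\,\E(b^l_{j,t})^2+o(1)$.
\item[(b)] The law of $x_j$ converges weakly to $\rho_A(v,x)\gamma_v(dx)$, where $\gamma_v\df N(0,\operatorname{diag}v)$.
\item[(c)] $\E|x^*_j-x_j|_1\le r\eps s+o(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
If $F(u,x)$ has bounded derivatives up to order three, Taylor's formula and \eqref{m0}--\eqref{m2} give
\begin{equation}\label{ito}
T\,\E_t\Delta F(u,x_j)=\sum_l\kappa_l^2\,\cD^l_{A_j}F(u,x_j)+O(\psi)+o(1).
\end{equation}
Apply this to $F=b^l_{A_j}$ and average over $j\in S^l$. By \eqref{pde}, $T\,\E_t\Delta\bar b^l=O(\psi)+o(1)$. By \eqref{m2} the increments of different colluders are asymptotically uncorrelated, so $T\,\E_t(\Delta\bar b^l)^2=o(1)$. As $\psi$ is bounded, it follows that
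\[
\E\psi_{t+1}^2\le(1+O(1/T))\,\E\psi_t^2+o(1/T).
\]
Initially $\psi=0$, so $\max_t\E\psi_t^2\to0$.

The final value of $u$ tends to $v$ in probability, because $\E|p-w|=O(k^{-1/2})$ at each position. Summing \eqref{ito} over the epoch with $F=\ln\rho_A$ gives (a).

For $y\in\RR^L$ the function $\exp(\mathrm i\,y\cdot x+\frac12\sum_ly_l^2u_l)$ solves the backward heat equations. Divide it by $\rho_A$, sum \eqref{ito}, and use \eqref{pde}. The result is
\[
\E\big[e^{\mathrm i\,y\cdot x_j}/\rho_A(v,x_j)\big]\to\exp\Big(-\tfrac12\sum_ly_l^2v_l\Big).
\]
By L\'evy's continuity theorem, the law of $x_j$ weighted by $1/\rho_A(v,\cdot)$ converges to $\gamma_v$. This proves (b). For (c), split $x^*_j-x_j$ into its predictable and martingale parts and use \eqref{m3}.
\end{proof}

\begin{lemma}\label{lem:att}
There is a constant $K_\rho$, independent of $\eps$ and $\kappa$, such that the steering attack satisfies
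\[
\limsup_{k\to\infty}\ \sup_w\ \frac1kI(Y;X_\cK|W=w)\le\Ent\bar\rho+K_\rho\eps .
\]
\end{lemma}
\begin{proof}
By passing to subsequences, it suffices to treat a sequence of arrays as in Lemma~\ref{lem:limit}. We omit the conditioning on $W$. The assignment is independent of the code, so
\begin{equation}\label{split}
I(Y;X_\cK)=I(Y;X_\cK,\hat S)-H(\hat S)+H(\hat S|X_\cK,Y).
\end{equation}
The first term is at most the expected relative entropy between the law of $Y$ given $(X_\cK,\hat S)$ and the product of the laws Bernoulli$(g(w^l_t))$. By the chain rule this is the sum over $l,t$ of the expected left sides of \eqref{m4}. Since $T=(s^2+o(1))\bar c^{\,2}$, the first two terms on the right of \eqref{m4} add up to
\[
\frac{\kappa_l^2}{2T}\sum_{j\in S^l}(b^l_j)^2+\frac{O(\psi)+o(1)}{\bar c}.
\]
Also $LT/\bar c=(rs^2+o(1))k$. Lemma~\ref{lem:limit} and its part (a) therefore give
\[
I(Y;X_\cK,\hat S)\le\sum_{j\in\cK}\E\ln\rho_{A_j}(v,x_j)+16rs^2\eps k+o(k).
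\]
Put $\bar\rho_v\df M^{-1}\sum_A\rho_A(v,\cdot)$. The numbers $\rho_A(v,x^*_j)/M\bar\rho_v(x^*_j)$ form a probability distribution on $\mathcal A$ that is determined by $(X_\cK,Y)$. Entropy is at most cross-entropy, so
\[
H(\hat S|X_\cK,Y)\le\sum_{j\in\cK}H(A_j|X_\cK,Y)\le\sum_{j\in\cK}\E\ln\frac{M\bar\rho_v(x^*_j)}{\rho_{A_j}(v,x^*_j)} .
\]
The functions $\ln\rho_A(v,\cdot)$ and $\ln\bar\rho_v$ are bounded and Lipschitz, with constants that depend only on $\rho$. By Lemma~\ref{lem:limit}(c) we may replace $x_j^*$ by $x_j$, at the cost of a constant multiple of $\eps$ per colluder, plus $o(1)$. Insert both bounds in \eqref{split}. The terms $\ln\rho_{A_j}$ and $\ln M$ cancel, and we are left with
\[
\frac1kI(Y;X_\cK)\le\frac1k\sum_{j\in\cK}\E\ln\bar\rho_v(x_j)+K_\rho\eps+o(1).
\]
By Lemma~\ref{lem:limit}(b) the average tends to $\int\bar\rho_v\ln\bar\rho_v\,d\gamma_v$. Write $G$ as a sum of independent vectors with laws $\gamma_v$ and $\gamma_{1-v}$. Then $\bar\rho_v$ is the conditional expectation of $\bar\rho(G)$ given the first vector, and Jensen's inequality bounds the integral by $\Ent\bar\rho$.
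\end{proof}

\subsection{Capacity}

The two strategies meet at the same constant.

\begin{theorem}\label{th:main}
Fix $1\le r<L$. Let $k\to\infty$ and $L\sqrt T/rk\to s\in[0,\infty]$. The binary bias-based capacity, in nats per segment, satisfies
\[
2k^2\,C_k(T)\ \longrightarrow\ \begin{cases}L,&s=0,\\ \Lambda(s)\in(L,\,L^2/r),&0<s<\infty,\\ L^2/r,&s=\infty,\end{cases}
\]
with $\Lambda$ given by \eqref{defE}. For $0<s<\infty$, the maximin and minimax values of $2k^2R$, over all bias distributions and all one-epoch attacks, also tend to $\Lambda(s)$, and arcsine biases are asymptotically optimal.
\end{theorem}
\begin{proof}
Let $0<s<\infty$. Lemma~\ref{lem:ach} bounds $TC_k(T)$ and the maximin value of $TR$ from below by $\cE(s)-o(1)$. In Lemma~\ref{lem:att} choose first $\rho$, by Lemma~\ref{lem:reg}, and then $\eps$. This bounds the minimax value of $TR$ by $\cE(s)+o(1)$, and Lemma~\ref{lem:conv} gives the same bound for $TC_k(T)$. Finally $2k^2/T\to2L^2/r^2s^2$, and the strict inequalities are in Lemma~\ref{lem:E}.

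Let $s=0$. The lower bound is Lemma~\ref{lem:lin}. For any $s'>0$ there are multiples $T'$ of $T$ with $\sqrt{T'}/\bar c\to s'$. The pirates are free to retune less often, so $C_k(T)\le C_k(T')$. Thus $\limsup2k^2C_k(T)\le\Lambda(s')$, and we let $s'\to0$.

Let $s=\infty$. Choose $T'$ with $\sqrt{T'}/\bar c\to s'\in(0,\infty)$. The tracer can cut each epoch into pieces of length $T'$ and give bias zero to the $o(T)$ remaining segments. Hence $C_k(T)\ge(1-o(1))C_k(T')$, and we let $s'\to\infty$. For the upper bound, run the attack with $B=0$. The proof of \eqref{m4} then does not involve $T$, and gives $I(Y;X_\cK|W=w)\le LT(1+32\eps+o(1))/2\bar c$ for all $w$. Apply Lemma~\ref{lem:conv} and let $\eps\to0$.
\end{proof}

By passing to subsequences, it follows that $2k^2C_k(T)\to L$ if and only if $T/k^2\to0$, and that $2k^2C_k(T)\to L^2/r$ if and only if $T/k^2\to\infty$.

\section{Memoryless attacks and many channels}\label{sec:alt}

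Call a one-epoch attack \emph{memoryless} if it has the following form. First a state $\Omega$, which includes the assignment, is drawn independently of the biases and the code. Then the output in segment $t$ is a function of $\Omega$, $t$, the symbols received in that segment, and fresh randomness. This allows unequal groups, unequal risks and communication between channels. It includes every tally-based attack of the kind studied in \cite{JS}, with the assignment held for the epoch. Such attacks can shift a colluder's scores by a random amount, but in the limit they cannot narrow their distribution.

\begin{lemma}\label{lem:mix}
Let $\rho(x)=\int e^{\mu\cdot x-|\mu|^2/2}\,\Pi(d\mu)$ be a profile of mean $s>0$, where $\Pi$ is a probability measure on $\RR^r$. Then $\Ent\bar\rho>\cE(s)$.
\end{lemma}
\begin{proof}
Assume $\Ent\bar\rho<\infty$. The density $\bar\rho$ has a representation of the same form on $\RR^L$. Under its mixing measure, $\mu_1$ has positive mean and vanishes with probability at least $1-r/L$. So $\mu_1$ is not constant, and the convex function $\ln\bar\rho$ is strictly convex in $x_1$. For $A=\{1,\dots,r\}$ put $\Psi(x)\df\E[\ln\bar\rho(G)|G_A=x]$. This is finite, since $\rho(x_A)/M\le\bar\rho(x)\le e^{|x|^2/2}$. It is symmetric, convex, and strictly convex in $x_1$.

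On the unit ball, subtract from $\Psi$ its $L^2(\gamma)$-projection on the span of $1$ and $\sum_lx_l$. Extend the remainder by zero and call it $f$. Then $f$ is bounded, symmetric and non-zero, and $|f|\le K\rho$ for some $K$. For small $y$, the function $\rho-yf$ is a profile of mean $s$. The bound $|\bar f|\le K\bar\rho$ justifies differentiating under the integral, and
\[
\frac d{dy}\Ent(\bar\rho-y\bar f)\Big|_{y=0}=-\E[\bar f\ln\bar\rho]=-\E[f\Psi]=-\E f^2<0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:mem}
Under \eqref{regime} and with arcsine biases,
\[
\liminf_{k\to\infty}\ \inf_{\text{memoryless attacks}}2k^2R\ >\ \Lambda(s).
\]
\end{theorem}
\begin{proof}
Otherwise there are memoryless attacks with $TR\le\cE(s)+o(1)$ along a subsequence. Fix $\eps$. Let $P_k$ be the law of the score vector \eqref{score} of a uniformly chosen colluder $J$, with its coordinates randomly permuted. By Lemmas~\ref{lem:single} and~\ref{lem:scores}(a), every Lipschitz $\phi$ satisfies
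\[
\limsup\int\phi\,dP_k\le\cE(s)+\ln\E e^{\phi(G)} .
\]
Taking $\phi=K(|x|-K')_+$, with $K$ large and then $K'$ large, shows that the $P_k$ are uniformly integrable. A subsequential limit $P_\eps$ has $D(P_\eps\|\gamma)\le\cE(s)$. By Lemma~\ref{lem:scores} its coordinates have mean at least $(rs/L)\sqrt{\bar\omega-\eps}$.

Given $\Omega$, the segments are independent. As $V^l\ge\eps T$ is a sum of bounded terms, $V^l/\E[V^l|\Omega]\to1$ in probability. By tightness we may replace $V^l$ by $\E[V^l|\Omega]$ in \eqref{score}. Given $(\Omega,J)$, the score vector is then a Gaussian vector plus a sum of independent vectors of size $O(k^{-1/4})$. Its mean vanishes outside $A_J$.

We claim that its covariance matrix tends to the identity in probability. Fix a segment and two channels $l,l'$, and put $\chi_j\df\xi^l_j\xi^{l'}_j-1[l=l']$. Given $W$, these variables are i.i.d.\ and centred, have finite variance, and satisfy $\E[|\chi_j|\,|\,W]\le2$. Maximising over signs and using dominated convergence,
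\[
\frac1k\sum_{j\in\cK}\big|\E[\chi_j\tilde a^l\tilde a^{l'}|\Omega]\big|\le\frac1{\eps^2}\max_{\pm}\E\Big|\frac1k\sum_{j\in\cK}\pm\chi_j\Big|\le\frac1{\eps^2}\,\E\min\Big(2,\sqrt{\operatorname{Var}(\chi_j|W)/k}\Big)\to0 .
\]
Bessel's inequality gives $\sum_{j\in\cK}\E[\xi^l_j\tilde a^l|\Omega]^2\le\eps^{-2}$. Averaging both bounds over the segments proves the claim.

By Lindeberg's theorem, $P_k$ is at weak distance $o(1)$ from a convolution $\Pi_k*\gamma$, where $\Pi_k$ is symmetric and lives on the closed set of vectors with at most $r$ non-zero coordinates. The $\Pi_k$ are tight because the $P_k$ are. So $P_\eps$ is a convolution of the same kind.

Now let $\eps\to0$. The entropy bound again gives uniform integrability. We obtain a limit $P=\Pi*\gamma$ of the same kind, with $D(P\|\gamma)\le\cE(s)$ and coordinate means at least $rs/L$. Draw $\mu$ from $\Pi$, and then a uniform $A\in\mathcal A$ containing its support. By symmetry, $A$ is uniform, and $\mu_A$ has a symmetric law independent of $A$. Hence $P=\bar\rho\gamma$ for a profile $\rho$ as in Lemma~\ref{lem:mix}, of some mean $s'\ge s$. This gives $\cE(s)\ge\Ent\bar\rho>\cE(s')\ge\cE(s)$, a contradiction.
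\end{proof}

When there are many channels, both $\Lambda$ and the cost of interleaving can be estimated explicitly.

\begin{theorem}\label{th:large}
Fix $r$ and $\alpha>0$, put $s^2=2\alpha\ln L$, and let $L\to\infty$.
\begin{itemize}
\item[(a)] $\Lambda(s)=L^{1+\alpha+o(1)}$ if $\alpha\le1$, and $\Lambda(s)=(1-1/\alpha+o(1))L^2/r$ if $\alpha>1$.
\item[(b)] Let $\alpha\le1/3$. With arcsine biases, a uniform balanced assignment and interleaving on each channel, $\liminf_{k}2k^2R\ge L^{1+2\alpha-o(1)}$, where the limit in $k$ is taken under \eqref{regime} for each $L$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) In \eqref{chi}, let $\rho_1\gamma$ be the uniform law on $[s-1,s+1]$. Then $v\le\sup\rho_1=L^{\alpha+o(1)}$, which gives both upper bounds. For $\alpha>1$ the lower bound follows from $\cE(s)\ge rs^2/2-r\ln L$.

Let $\rho$ be any profile of mean $s$, and let $\nu$ be the one-dimensional marginal of $\rho\gamma$. For $\varphi\ge0$ and $0<y\le1$, apply \eqref{DV} to $y\sum_l\varphi(x_l)$ and use $e^{y\varphi}\le1+y\varphi+y^2\varphi^2e^\varphi$. This gives
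\begin{equation}\label{test}
\Ent\bar\rho\ge yr\Big(\int\varphi\,d\nu-\int\varphi\,d\gamma\Big)-Ly^2\int\varphi^2e^\varphi\,d\gamma .
\end{equation}
For $\varphi(x)=(x-s+1)_+$ the first integral is at least 1, and the other two are at most $L^{-\alpha+o(1)}$. If $\alpha\le1$, take $y=L^{\alpha-1-\delta}$ with any fixed $\delta>0$. Then $\cE(s)\ge\frac12L^{\alpha-1-\delta}$ for large $L$.

(b) Fix a small $\eta>0$ and let $q\df\PP(\sigma\ge\eta)$. On each channel use the statistic
\[
(qT)^{-1/2}\sum_t\xi_{j,t}\,\frac{Y_t-W_t}{\sigma_t}\,1[\sigma_t\ge\eta].
\]
Given the assignment, the channels are independent and the summands are i.i.d.\ and bounded. Their variance is $q+o(1)$, and their mean is $q/|S^l|$ if $j\in S^l$ and zero otherwise. So the laws in Lemma~\ref{lem:single} converge to $\bar\rho^{\rm int}_{s\sqrt q}\,\gamma$ and to $\gamma$. Lower semicontinuity of relative entropy, first as $k\to\infty$ and then as $\eta\to0$, gives $\liminf_kTR\ge\Ent\bar\rho^{\rm int}_s$.

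Apply \eqref{test} with $\nu=N(s,1)$ and $\varphi=1[x>2s]$. The first integral is $L^{-\alpha+o(1)}$, and the other two are $L^{-4\alpha+o(1)}$. The choice $y=L^{3\alpha-1-\delta}$ gives $\Ent\bar\rho^{\rm int}_s\ge L^{2\alpha-1-\delta-o(1)}$.
\end{proof}

\section{Discussion}\label{sec:disc}

Secrecy of the assignment is worth a factor $L/r$ in code length to the coalition, and it is cheap to maintain. Against bias-based codes, retuning once every $o(k^2)$ segments is asymptotically as good as retuning in every segment. The scale $k^2$ has a simple explanation. An assignment has entropy of order $k$, while a segment leaks information of order $1/k$. For large $L$, Theorem~\ref{th:large} locates the dwell time at which the tracer starts to recover a fixed fraction of $L^2/2rk^2$: it is about $2\bar c^{\,2}\ln L$ segments.

The benefit of steering comes from hiding the assignment. If the tracer knew $A_j$, the relevant cost would be $\Ent\rho$, and among profiles of mean $s$ this is minimised by the interleaving profile. When $A_j$ is hidden, a large score also reveals the channel on which it was earned. It then pays to change the shape of the score distribution, which a memoryless attack cannot do optimally.

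Our upper bounds allow arbitrarily correlated biases, but they need the symbols to be independent given the biases. We do not know whether codes with dependent symbols inside an epoch can beat $\Lambda(s)$. We have also assumed common retuning instants. Pirates who choose their own switching times, subject to a budget, pose a different control problem. Other open directions are larger alphabets, $L$ growing together with $k$, and an explicit form for the function $\phi$ of Lemma~\ref{lem:dual}.

\begin{thebibliography}{10}
\bibitem{AT} E.~Amiri and G.~Tardos. High rate fingerprinting codes and the fingerprinting capacity. In \emph{Proc.\ SODA}, 2009.
\bibitem{BS} D.~Boneh and J.~Shaw. Collusion-secure fingerprinting for digital data. \emph{IEEE Trans.\ Inf.\ Theory}, 44(5), 1998.
\bibitem{Fol} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Lecture Notes in Control and Inform.\ Sci.\ 69, pages 156--163. Springer, 1985.
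\bibitem{HM} Y.-W.~Huang and P.~Moulin. On the saddle-point solution and the large-coalition asymptotics of fingerprinting games. \emph{IEEE Trans.\ Inf.\ Forensics Security}, 7(1), 2012. arXiv:1011.1261.
\bibitem{JS} B.~Joudeh and B.~\v{S}kori\'c. Collusion-resistant fingerprinting of parallel content channels. arXiv:2204.08575, 2022.
\bibitem{Laar} T.~Laarhoven. Capacities and capacity-achieving decoders for various fingerprinting games. In \emph{Proc.\ IH\&MMSec}, 2014. arXiv:1401.5688.
\bibitem{Lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.}, 49(3), 2013. arXiv:1006.3028.
\bibitem{OSD} J.-J.~Oosterwijk, B.~\v{S}kori\'c and J.~Doumen. A capacity-achieving simple decoder for bias-based traitor tracing schemes. \emph{IEEE Trans.\ Inf.\ Theory}, 61(7), 2015. IACR ePrint 2013/389.
\bibitem{Tardos} G.~Tardos. Optimal probabilistic fingerprint codes. \emph{J.\ ACM}, 55(2), 2008.
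\bibitem{WAB} S.-Y.~Wang, K.~S.~K.~Arumugam and M.~R.~Bloch. Bounds on covert capacity with sub-exponential random slot selection. arXiv:2409.07777, 2024.
\end{thebibliography}

\end{document}
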